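# Sharp lower bounds on fluctuation scaling for the number of observations above the sample mean

Claude

*Autonomous unpublished manuscript*

**In a random sample of size $n$ from a nonnegative stable law with infinite mean, the number $N_n^+$ of observations above the sample mean fluctuates on the scale of its own expectation. We determine how much of this fluctuation survives without a tail assumption. Let $p=k/n$, $q=1-p$, and $\sigma^2=npq$. As $\sigma\to\infty$, the infimum of $\mathbb E(N_n^+-k)^2$ over all nonatomic laws is asymptotic to $(p^2+q^2)\sigma\sqrt{2\log\sigma}$. For integers $0<k<n$, the supremum of $\mathbb P(N_n^+=k)$ over all laws has exact order $\sigma^{-1/2}$. The nearly extremal laws depend on $n$ and $k$ and can have any tail index in $(0,1)$. For a fixed nonatomic nonnegative law with infinite mean and with $\mu_n=\mathbb EN_n^+$ unbounded, the variance of $N_n^+$ is at least $(1-o(1))\sqrt{\mu_n\log\mu_n}$ whenever $\mu_n\to\infty$. Some such laws attain this bound along a subsequence. For every such law, the variance is at least $\mu_n^{2-o(1)}$ along some subsequence with $\mu_n\to\infty$.**

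Taylor's law | stable law | anticoncentration | Youden's demon | sample mean

> **Significance**
>
> How predictable can the number of above-average observations be? In large samples from a fixed light-tailed law with a smooth density, its standard deviation grows like the square root of its mean. For stable laws with infinite mean, it grows like the mean itself. We show that it can be as small as the fourth root of the mean, times a logarithmic factor, and we find the smallest possible value asymptotically, including the constant.

A variance that grows as a power of a mean is said to obey Taylor's law, or fluctuation scaling [Taylor (1) and Eisler et al. (2)]. Brown et al. (3) found such a law for samples from nonnegative stable distributions. Brown, Cohen, Tang, and Yam (4) (hereafter BCTY) extended it to semivariances and higher moments. Their treatment of the local upper semivariance led them to the number $N_n^+$ of observations above the sample mean, which they also used to estimate the tail index $\alpha$.

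BCTY showed that, for approximately stable laws, $N_n^+/n^\alpha$ has a nondegenerate limit. Thus the count has a Taylor's law of its own, with exponent 2. We ask how far this conclusion extends when the tail assumption is removed. For a fixed law with infinite mean and unbounded expected counts, an exponent of at least 2 always appears along some sequence of sample sizes. At other sample sizes, one might expect the binomial exponent 1 to be a floor. The true floor is 1/2.

Section 1 fixes notation, and Section 2 reviews earlier work. Section 3 gives the extremal results at a given sample size and extends one of them to thresholds built from higher moments. Section 4 treats a fixed law with infinite mean. The proofs are in the *Appendix*.

## 1. Preliminary

Let $n\ge2$, and let $X_1,\dots,X_n$ be independent real random variables with law $F$. Define

$$M:=\frac1n\sum_{i=1}^nX_i,\qquad N=N_n^+:=\#\{i:X_i>M\}.\qquad[1]$$

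Increasing affine transformations of the data leave $N$ unchanged. For real $k\in(0,n)$, define

$$p:=k/n,\qquad q:=1-p,\qquad \sigma^2:=npq,\qquad[2]$$

and, when $\sigma>1$, put $L:=\sigma\sqrt{2\log\sigma}$. The quantity $\sigma^2$ is the variance of a binomial count with mean $k$. It lies between $\frac12\min(k,n-k)$ and $\min(k,n-k)$.

**Definition 1.** $\mathcal C$ is the class of nonatomic laws on $\mathbb R$. For $0<\alpha<1$, $\mathcal S_\alpha$ is the class of nonnegative laws in $\mathcal C$ with $1-F(t)\sim t^{-\alpha}/\Gamma(1-\alpha)$ as $t\to\infty$.

The members of $\mathcal S_\alpha$ are the approximately stable laws of BCTY with unit scale. They include the stable law $F(1,\alpha)$, whose Laplace transform is $e^{-s^\alpha}$.

The letters $c,C$ denote positive constants that may change between occurrences. We write $a\asymp b$ when $c\le a/b\le C$.

## 2. Background and Prior Results

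We use two results of BCTY. First, for every nonnegative law with infinite mean, $N_n^+/n\to0$ almost surely (ref. 4, lemma 1). Hence

$$\mathbb EN_n^+/n\to0.\qquad[3]$$

Second, for $F\in\mathcal S_\alpha$,

$$N_n^+/n^\alpha\xrightarrow{d}S^{-\alpha}/\Gamma(1-\alpha),\qquad[4]$$

where $S$ has law $F(1,\alpha)$. The limit is nondegenerate, and all its positive moments are finite (ref. 4, theorems 9 and 10).

For normal data, finding the law of $N$ is known as Youden's demon problem [Kendall (5) and David (6, 7)]. Frick et al. (8) identified it with a Gaussian form of Sylvester's problem. Chan et al. (9) proved that the law of $N$ is ultra log-concave for normal data and showed that this can fail for other data. For uniform data, Janson and Smith (10) showed that $N$ has an Eulerian distribution.

For a fixed law with mean $m$, finite variance, and a continuous positive density $f$ at $m$, the count is asymptotically normal [Ghosh (11)]. To first order, it fluctuates like

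$$\sum_i\big\{1(X_i>m)-f(m)(X_i-m)\big\}.\qquad[5]$$

These results give fluctuations of order $\sqrt n$ for light tails and $n^\alpha$ for heavy tails. We know of no earlier sharp bound on the concentration of $N$ that holds for all laws.

Two classical ideas enter our arguments. Our examples nearly cancel the sum in Eq. **5**. What remains is a local empirical fluctuation of the kind that produces the fourth root in the quantile expansion of Bahadur (12) and Kiefer (13). Our bound on point probabilities adapts the antichain idea that Erdős (14) applied to the Littlewood–Offord problem.

## 3. Smallest Fluctuations at a Given Sample Size

**A. Mean Squared Deviation.** The main result gives the least possible mean squared deviation of the count from a target $k$.

**Theorem 1.** *Let $n$ and the real number $k\in(0,n)$ vary so that $\sigma\to\infty$. Then*

$$\inf_{F\in\mathcal C}\mathbb E(N_n^+-k)^2\sim(p^2+q^2)\,\sigma\sqrt{2\log\sigma}.\qquad[6]$$

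*The same holds with $\mathcal C$ replaced by $\mathcal S_\alpha$, for any $\alpha\in(0,1)$.*

The right side is asymptotic to $\frac14\sqrt{n\log n}$ when $k=n/2$, and to $\sqrt{k\log k}$ when $k=o(n)$. Taking $k=\mathbb EN_n^+$ gives a lower bound on the variance.

The upper bound comes from the following law, after smoothing.

**Definition 2.** For $k\le n/2$ and $0<r<k/2$, put $h:=k(n-2r)/(k-r)$. Under the *three-part law*, an observation equals $h$ with probability $(k-r)/n$, is uniform on $[k-r,k+r]$ with probability $2r/n$, and otherwise equals 0. We call the first two kinds *top* and *middle* observations. The mean of this law is $k$.

**Remark 1.** When $r=o(k)$, we have $h\sim n$. One extra top observation then raises $M$ by about 1, which carries $M$ past one middle observation on average. The two effects on $N$ cancel. The middle interval must be long enough to cover the moderate deviations of $M$, which requires $r$ to be about $L$. The sampling noise in the middle interval then has variance about $(p^2+q^2)L$. The proof of the lower bound shows that any law with $\mathbb E(N-k)^2\le L$ has approximately this three-part shape.

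**B. Point Probabilities.** A binomial count with integer mean $k$ equals $k$ with probability of order $\sigma^{-1}$. The count above the sample mean can do so much more often.

**Theorem 2.** *There are absolute constants $c,C$ such that, for all integers $0<k<n$ and all $\alpha\in(0,1)$,*

$$c\,\sigma^{-1/2}\le\sup_{F\in\mathcal S_\alpha}\mathbb P(N_n^+=k)\le\sup_F\mathbb P(N_n^+=k)\le C\sigma^{-1/2},\qquad[7]$$

*where the last supremum is over all laws on $\mathbb R$, with or without atoms.*

For example, for even $n$, the supremum of the probability that the mean splits the sample into equal halves has order $n^{-1/4}$.

**C. Thresholds Built from Higher Moments.** The upper bound in Eq. **7** uses only monotonicity and additivity.

**Definition 3.** A *monotone threshold of order $d$* is a statistic

$$T=G\Big(\sum_ig_1(X_i),\dots,\sum_ig_d(X_i)\Big),$$

where each $g_l:\mathbb R\to\mathbb R$ is nondecreasing and $G:\mathbb R^d\to\mathbb R$ is Borel and nondecreasing in each argument.

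The sample mean has order 1. For nonnegative data, any nondecreasing Borel function of $d$ raw sample moments of positive order is a threshold of order $d$.

**Theorem 3.** *There are absolute constants $c,C$ such that the following hold for all integers $0<k<n$.*

1) *For every law $F$ and every monotone threshold $T$ of order $d$,*
$$\mathbb P(\#\{i:X_i>T\}=k)\le C\sqrt{d/\sigma}.$$
2) *If $1\le d\le\sigma$, this probability is at least $c\sqrt{d/\sigma}$ for some $F$ and some such $T$.*

The example in part 2 uses indicator functions $g_l$. We do not claim that power moments attain the factor $\sqrt d$.

## 4. Taylor's Law for the Count Under a Fixed Law

The extremal laws of Section 3 change with $n$. We now hold the law fixed, as BCTY do, and write $\mu_n:=\mathbb EN_n^+$.

**Theorem 4.** *Let $\mathcal H$ be the class of nonatomic nonnegative laws with infinite mean for which $(\mu_n)$ is unbounded.*

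1) *For every $F\in\mathcal H$, along every sequence of sample sizes with $\mu_n\to\infty$,*
$$\operatorname{Var}N_n^+\ge(1-o(1))\sqrt{\mu_n\log\mu_n}.$$
2) *For every $\gamma\in(0,1)$, there are $F\in\mathcal H$ and a sequence of sample sizes along which $\mu_n\sim n^\gamma$ and $\operatorname{Var}N_n^+\sim\sqrt{\mu_n\log\mu_n}$.*
3) *For every $F\in\mathcal H$ and $\delta>0$, there is a sequence of sample sizes along which $\mu_n\to\infty$ and $\operatorname{Var}N_n^+\ge\mu_n^{2-\delta}$.*
4) *For $F=F(1,\alpha)$, $\mu_n\asymp n^\alpha$ and $\operatorname{Var}N_n^+\asymp\mu_n^2$ as $n\to\infty$.*

Thus every $F\in\mathcal H$ satisfies

$$\liminf_{\mu_n\to\infty}\frac{\log\operatorname{Var}N_n^+}{\log\mu_n}\ge\frac12,\qquad\limsup_{\mu_n\to\infty}\frac{\log\operatorname{Var}N_n^+}{\log\mu_n}\ge2,\qquad[8]$$

and neither constant can be increased. Part 3 also shows that the restriction to a subsequence in part 2 is necessary.

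## Appendix

### A. Exchanging Observations

Write $X_i=Q(U_i)$, where the *points* $U_i$ are independent and uniform on $(0,n)$ and $Q(u):=\inf\{x:nF(x)\ge u\}$. Put

$$K(u):=\#\{i:U_i>u\},\qquad u_0:=n-k,\qquad\tau:=nF(T).$$

Here $T$ is a monotone threshold, equal to $M$ except in this section and section D. The number of observations above $T$ is $N=K(\tau)$. If $F$ is nonatomic, then $Q$ is strictly increasing.

We use the local de Moivre–Laplace theorem and two further facts about a binomial variable $Y$ with standard deviation $\varsigma$. First,

$$\mathbb P(Y=j)\le\frac{C}{1+\varsigma}\exp\Big(-\frac{|j-\mathbb EY|}{1+\varsigma}\Big).\qquad[9]$$

This follows by tilting exponentially with parameter $\pm1/(1+\varsigma)$ and bounding the largest atom of the tilted binomial by $C/(1+\varsigma)$. Second, if $\varsigma\to\infty$, $x\to\infty$, and $x=O(\sqrt{\log\varsigma})$, then Cramér's theorem for bounded summands [Feller (15)] gives, for either sign,

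$$\mathbb P\{\pm(Y-\mathbb EY)\ge x\varsigma\}=\exp\{-(1+o(1))x^2/2\}.\qquad[10]$$

**Definition 4.** An *exchange* for an interval $I\subset(0,n)$ consists of four intervals $J_1,\dots,J_4\subset(0,n)$, called *zones*, and integer *weights* $a=(a_1,\dots,a_4)$ with the following properties.

- The intervals $J_1,J_2,I,J_3,J_4$ are disjoint and occur in this order.
- $\sum_sa_s=0$, and the *gain* $b:=a_3+a_4$ is positive.
- For each $l$, $\sum_sa_sy_s\le0$ whenever each $y_s$ lies in the convex hull of $g_l(Q(J_s))$.

Let $\lambda_s$ be the length of $J_s$, let $D_s$ be the number of points in it, and put $D=(D_1,\dots,D_4)$. We may generate the points of $J_s$ as the first $D_s$ terms of an independent infinite list of uniform points of $J_s$. Let $\mathcal G$ be generated by the four lists and by the points outside the zones. Given $\mathcal G$, the vector $D$ is multinomial with probabilities proportional to the $\lambda_s$, and $\tau$ and $N$ are functions $\tau(D)$ and $N(D)$.

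**Lemma 1.** *Fix the lists and the outside points. If $t\ge1$ is an integer, $D$ and $D+ta$ have nonnegative entries, and $\tau(D),\tau(D+ta)\in I$, then $N(D+ta)\ge N(D)+tb$.*

*Proof.* Passing from $D$ to $D+ta$ changes $\sum_ig_l(X_i)$ by $t\sum_sa_sy_s\le0$, where $y_s$ is the average of $g_l\circ Q$ over the points added to or removed from $J_s$. Hence $\tau$ does not increase. When $\tau\in I$, the count $N$ equals $D_3+D_4$ plus the number of outside points above $\tau$. The first term increases by $tb$, and the second does not decrease. ∎

**Lemma 2.** *Consider a sequence of laws, sample sizes, and exchanges with fixed weights $a$. Suppose that every $\lambda_s\to\infty$, that $\sum_s\lambda_s=o(n)$, and that $\mathbb P(\tau\in I)\to1$. Define $\rho>0$ by $\rho^{-2}=\sum_sa_s^2/\lambda_s$. Then $\operatorname{Var}N\ge(1-o(1))b^2\rho^2$.*

*Proof.* Given $\mathcal G$ and the line $D+\mathbb Za$, draw a conditionally independent copy $D'=D+ta$ of $D$. Given $\mathcal G$ and $D$, the law of $t$ is proportional to

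$$w(t)=\prod_s\frac{\lambda_s^{D_s+ta_s}}{(D_s+ta_s)!}.$$

The variables $\xi_s=(D_s-\lambda_s)/\sqrt{\lambda_s}$ converge jointly to independent standard normals. Therefore $\eta:=\rho\sum_sa_s\xi_s/\sqrt{\lambda_s}$ is asymptotically standard normal. With $y=t/\rho$, Stirling's formula gives

$$\log\{w(t)/w(0)\}=-\eta y-y^2/2+o(1),$$

uniformly for bounded $y$ and $\xi$.

Now $\rho\to\infty$, and log-concavity of $w$ controls its tails. So the conditional law of $t/\rho$ is asymptotically normal with mean $-\eta$ and variance 1. Unconditionally, $t/\rho$ converges to a centered normal with variance 2. By *Lemma 1*,

$$2\operatorname{Var}N\ge\mathbb E\{N(D)-N(D')\}^2\ge b^2\,\mathbb E[t^2;\ \tau(D),\tau(D')\in I].$$

The last event has probability tending to one, because $(\mathcal G,D')$ and $(\mathcal G,D)$ describe samples with the same law. Fatou's lemma completes the proof. ∎

### B. Lower Bound in Theorem 1

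Take any sequence $(n,k,F)$ with $F\in\mathcal C$ and $\sigma\to\infty$. Changing the sign of the data replaces $N$ by $n-N$ almost surely, so assume $p\le1/2$. Since $p^2+q^2\le1$, it suffices to treat subsequences along which

$$p\to p_0\qquad\text{and}\qquad\mathbb E(N-k)^2\le L.\qquad[11]$$

Fix $\varepsilon\in(0,1/4)$ and put

$$\Lambda:=\sigma^{4/3},\qquad I:=[u_0-\varepsilon L,\ u_0+\varepsilon L],\qquad u_\pm:=u_0\pm(1-\varepsilon)L.$$

Then $\sigma=o(L)$, $L=o(\Lambda)$, and $\Lambda=o(k)$.

If $\tau<u_0-\varepsilon L$, then $N\ge K(u_0-\varepsilon L)$. The latter is binomial with mean $k+\varepsilon L$ and variance $O(\sigma^2)$. Comparing both variables with $k+\varepsilon L/2$ and using Chebyshev's inequality bounds the probability of this event by $O(1/L+\sigma^2/L^2)$. The other side is symmetric. Hence $\mathbb P(\tau\in I)\to1$.

**Step 1. Most of the law lies in two clusters.** Put

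$$H:=Q(n-\Lambda)-Q(\Lambda),\qquad H':=Q(u_0+2\Lambda)-Q(u_0-2\Lambda).$$

Then $0<H'\le H$. Suppose that $(m+1)H'\le mH$ along a subsequence, for a fixed positive integer $m$. The zones

$$(0,\Lambda),\quad(u_0-2\Lambda,u_0-\Lambda),\quad(u_0+\Lambda,u_0+2\Lambda),\quad(n-\Lambda,n),$$

with weights $(m,-m-1,m+1,-m)$, then form an exchange for $I$ with gain 1. *Lemma 2* gives $\operatorname{Var}N\ge c\Lambda$, contradicting Eq. **11**. Thus $H'/H\to1$.

Normalize the data affinely so that $Q(\Lambda)=0$ and $Q(n-\Lambda)=1$. Then

$$Q(u_0-2\Lambda)\to0,\qquad Q(u_0+2\Lambda)\to1.\qquad[12]$$

In particular, the average $\beta$ of $Q$ over $(\Lambda,n-\Lambda)$ tends to $p_0$.

**Step 2. $Q$ is nearly constant on $[u_-,u_+]$.** Call a point *extreme* if it lies outside $(\Lambda,n-\Lambda)$. Let $\mathcal E$ be generated by the indices and positions of the extreme points. Let $Z$ be their number and $Z_+$ the number at the upper end. The event

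$$\mathcal A:=\{|Z-2\Lambda|\le\sigma,\ |Z_+-\Lambda|\le\sigma\}$$

has probability tending to one. Define

$$Y_i:=(X_i-\beta)1(U_i\text{ is extreme}),\qquad M_0:=\beta+\frac1n\sum_iY_i,\qquad\delta:=\sqrt{\frac{\log\sigma}{n}}.$$

Given $\mathcal E$, the other observations are independent, lie in $[0,1]$, and have mean $\beta$. Hoeffding's inequality gives

$$\mathbb P(|M-M_0|\ge\delta\mid\mathcal E)\le2\sigma^{-2}.\qquad[13]$$

Given $\mathcal E$, the variable $K(u_+)$ is $Z_+$ plus a binomial. On $\mathcal A$, its conditional mean is $k-(1-\varepsilon)L+O(\sigma)$ and its conditional variance is $(1+o(1))\sigma^2$. Since $(1-\varepsilon/2)^2<1-\varepsilon/2$, Eq. **10** shows that, on $\mathcal A$ and for large $\sigma$,

$$\mathbb P\{K(u_+)\ge k+\varepsilon L/2\mid\mathcal E\}\ge\sigma^{-1+\varepsilon/2}.$$

If $M\le Q(u_+)$, then $N\ge K(u_+)$. So on $\mathcal A\cap\{M_0+\delta\le Q(u_+)\}$, Eq. **13** gives

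$$\mathbb E[(N-k)^2\mid\mathcal E]\ge(\varepsilon L/2)^2(\sigma^{-1+\varepsilon/2}-2\sigma^{-2})\ge cL\sigma^{\varepsilon/2}.$$

By Eq. **11**, this event has probability tending to zero. The same argument applies to the lower tail of $K(u_-)$, since $M\ge Q(u_-)$ implies $N\le K(u_-)$. Therefore, with probability tending to one,

$$M_0-\delta<Q(u_-)\le Q(u_+)<M_0+\delta.\qquad[14]$$

**Step 3. The nearly constant value is $p_0$.** Let $(Y_i')$ be an independent copy of $(Y_i)$. Applying Eq. **14** to both copies gives

$$\mathbb P\Big\{\Big|\sum_i(Y_i-Y_i')\Big|\ge2n\delta\Big\}\to0.\qquad[15]$$

Eventually $\mathbb P(Y_i'\ne0)\le2\Lambda/n\le1/4$. Given $(Y_i)$, Markov's inequality for $\sum_iY_i^21(Y_i'\ne0)$ shows that

$$\sum_i(Y_i-Y_i')^2\ge\tfrac12\sum_iY_i^2$$

with probability at least $1/2$. The differences $Y_i-Y_i'$ are independent and symmetric. Given their absolute values, the Paley–Zygmund inequality shows that

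$$\Big\{\sum_i(Y_i-Y_i')\Big\}^2\ge\tfrac14\sum_i(Y_i-Y_i')^2$$

with probability at least $3/16$. Thus the probability in Eq. **15** is at least $\frac3{32}\mathbb P(\sum_iY_i^2\ge32n^2\delta^2)$.

At most $Z$ of the $Y_i$ are nonzero. By the Cauchy–Schwarz inequality, with probability tending to one,

$$|M_0-\beta|\le\delta\sqrt{32Z}=O\big(\sqrt{\Lambda(\log\sigma)/n}\big)=o(1).$$

The numbers $Q(u_\pm)$ are not random, so Eq. **14** yields $Q(u_\pm)\to p_0$.

**Step 4. The constant.** Take the zones

$$(\Lambda,2\Lambda),\quad(u_-,u_0-\varepsilon L),\quad(u_0+\varepsilon L,u_+),\quad(n-2\Lambda,n-\Lambda).$$

By Eq. **12** and Step 3, $Q$ converges uniformly on them to $0,p_0,p_0,1$, respectively. Fix integers $x,y,z$ with $x>z>p_0(x-y)$. For large $\sigma$, the weights $(z+y-x,-y,x,-z)$ give an exchange with gain $x-z$. The inner zones have length $(1-2\varepsilon)L=o(\Lambda)$, so *Lemma 2* gives

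$$\liminf\frac{\mathbb E(N-k)^2}{L}\ge(1-2\varepsilon)\frac{(x-z)^2}{x^2+y^2}.$$

Put $q_0=1-p_0$, and let the direction of $(x,y,z)$ approach that of $(q_0,p_0,p_0(q_0-p_0))$ through admissible rational directions. Since $q_0-p_0(q_0-p_0)=p_0^2+q_0^2$, the fraction tends to $p_0^2+q_0^2$. Finally, let $\varepsilon\to0$. ∎

### C. The Examples for Theorems 1 and 2

**Lemma 3.** *Fix $n$ and $\alpha$. Let $F$ be a bounded nonnegative law under which, almost surely, no observation in a nonconstant sample equals $M$. Then the laws of $\max(N,1)$ and of $n-\max(N,1)$ under $F$ are limits of laws of $N$ under members of $\mathcal S_\alpha$.*

*Proof.* Replace $X_i$ by $X_i+W_i^m$, where the $W_i$ are independent uniform variables on $(0,1)$, independent of the sample. Let $m\to\infty$. On nonconstant samples, the count tends to $N$. On constant samples it tends to 1, because the largest $W_i^m$ eventually exceeds $n$ times each of the others.

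The new law is bounded and nonatomic. Subtracting the observations from a large constant replaces the count by $n$ minus the count. Finally, mix either law with $F(1,\alpha)$, giving the latter weight $\eta$, and multiply the observations by $\eta^{-1/\alpha}$. The resulting law lies in $\mathcal S_\alpha$, and the law of the count changes by at most $n\eta$ in total variation. ∎

The three-part law satisfies the hypothesis of *Lemma 3*. It therefore suffices to treat $k\le n/2$. We use $r=o(k)$, so that $h/n=1+O(r/k)$. Let $A$ and $B$ be the numbers of top and middle observations. Then $\mathbb EA=k-r$, $\mathbb EB=2r$, and

$$M-k=\frac hn(A-\mathbb EA)+p(B-2r)+\frac1n\sum_{\rm middle}(X_i-k).\qquad[16]$$

**Upper bound in Theorem 1.** Fix $\varepsilon>0$ and take $r=(1+\varepsilon)L$. Let $\widehat M$ be the point of $[k-r,k+r]$ nearest to $M$, and put

$$\widetilde N:=A+\#\{\text{middle observations above }\widehat M\}.$$

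Almost surely, $N=\widetilde N$ on nonconstant samples, while $\widetilde N\in\{0,n\}$ on constant samples. Hence $|\max(N,1)-k|\le|\widetilde N-k|$. By *Lemma 3*, it suffices to show that

$$\mathbb E(\widetilde N-k)^2\le(1+\varepsilon+o(1))(p^2+q^2)L.\qquad[17]$$

For $|x-k|\le r$, define

$$\Xi(x):=\#\{\text{middle observations above }x\}-(k+r-x).$$

Eq. **16** gives the identity

$$\begin{aligned}\widetilde N-k={}&\{\Xi(k)-p(B-2r)\}+\{\Xi(\widehat M)-\Xi(k)\}+(M-\widehat M)\\&+(1-h/n)(A-\mathbb EA)-\frac1n\sum_{\rm middle}(X_i-k).\end{aligned}$$

The first term is the centered sum of $n$ independent variables that equal $q$ or $-p$ with probability $r/n$ each and are otherwise zero. Its second moment is at most $(p^2+q^2)r$. By Minkowski's inequality, Eq. **17** follows once each other term is shown to have second moment $o(L)$.

The fourth and fifth terms have second moments $O(r^2/k)$ and $O(r^3/n^2)$, which are $o(L)$.

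For the third term, $M$ is a sum of independent variables in $[0,2]$, with total variance

$$V=(k-r)(h/n-p)^2+(n-k-r)p^2+O(r^3/n^2)\sim\sigma^2.$$

Put $\theta=r/(2V+2r)$. Bernstein's inequality gives $\mathbb P(|M-k|>x)\le2e^{-\theta x}$ for $x\ge r$. Since $\theta r\sim(1+\varepsilon)^2\log\sigma$ and $\theta^{-2}=O(\sigma^2)$,

$$\mathbb E(M-\widehat M)^2\le4\theta^{-2}e^{-\theta r}=o(\sigma).$$

For the second term, each of the two processes $\{\Xi(k\pm y)-\Xi(k)\}/(1-y/n)$ is a martingale in $y\in[0,r]$. Doob's inequality and the binomial fourth moment give

$$\mathbb E\sup_{|x-k|\le w}|\Xi(x)-\Xi(k)|^4\le Cw^2\qquad(1\le w\le r).$$

Take $w=\sigma(\log\sigma)^{1/4}$ and split according to whether $|M-k|\le w$. The Cauchy–Schwarz and Chebyshev inequalities bound the second moment of the second term by

$$Cw+Cr\,\mathbb P(|M-k|>w)^{1/2}=o(L).$$

This proves Eq. **17**. Letting $\varepsilon\to0$ completes the proof of *Theorem 1*. ∎

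**Lower bound in Theorem 2.** For bounded $k\le n/2$, use the Bernoulli law with mean $k/n$. It gives $\mathbb P(N=k)\ge c/\sqrt k$, and *Lemma 3* applies.

For large $k$, use the three-part law with $r=\sqrt k$. By the central limit theorem for $A$ and Chebyshev's inequality for $B$, the event

$$|A-(k-r)|\le r/2,\qquad|B-2r|\le4\sqrt r$$

has probability at least $1/5$. Condition on values of $A$ and $B$ in this event. By Eq. **16**, $M$ has conditional mean $m_0=A+r+O(\sqrt r)$. Its conditional variance is at most $Br^2/n^2\le C/r$, so $|M-m_0|\ge1$ has conditional probability at most $C/r$.

No middle observation lies in $[m_0-1,m_0+1]$ with conditional probability $(1-1/r)^B\ge c$. Given this, the number of middle observations above $m_0+1$ is binomial, with $B$ trials and success probability

$$\pi=\frac{k+r-m_0-1}{2r-2}\in[1/5,\,4/5].$$

Its mean is $B\pi=k-A+O(\sqrt r)$. By the local limit theorem, it equals $k-A$ with probability at least $c/\sqrt r$. If these two events occur and $|M-m_0|<1$, then $N=k$. Therefore

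$$\mathbb P(N=k)\ge c/\sqrt r-C/r\ge c'\sigma^{-1/2}.$$

*Lemma 3* transfers this bound to $\mathcal S_\alpha$. ∎

### D. Theorem 3 and the Upper Bound in Theorem 2

**Part 1.** The upper bound in *Theorem 2* is the case $T=M$. We may assume that $\sigma$ is large and $d\le\sigma$, since otherwise the bound is trivial. By Chebyshev's inequality,

$$\begin{aligned}\mathbb P(N=k,\ |\tau-u_0|>\sigma^2/10)&\le\mathbb P\{K(u_0-\sigma^2/10)\le k\}+\mathbb P\{K(u_0+\sigma^2/10)\ge k\}\\&\le C\sigma^{-2}.\end{aligned}$$

The remaining values of $\tau$ are covered by the blocks $[w,w+\sigma]$, where $w=u_0+j\sigma$ and $j$ is an integer with $|j|\le\sigma/8$. Fix a block and an interval $I$ inside it.

*Localization.* Let $\Omega\supset I$ be a finite union of intervals of total length at most $5\sigma$. Let $Z$ count the points in $\Omega$, and let $K^*$ count the points outside $\Omega$ and to the right of $I$. If $\tau\in I$ and $N=k$, then $k-Z\le K^*\le k$.

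Given the points in $\Omega$, the variable $K^*$ is binomial with $n-Z$ trials and some success probability $\pi$. Its mean is $k-j\sigma-\pi Z+O(\sigma)$, and its variance is $\asymp\sigma^2$ when $Z\le n/2$. Eq. **9** gives

$$\mathbb P(k-Z\le K^*\le k\mid\text{points in }\Omega)\le C\sigma^{-1}e^{-c|j|}(Z+1)e^{Z/\sigma},\qquad[18]$$

with $c\le1$. This also holds when $Z>n/2\ge2\sigma^2$, because the right side then exceeds 1. Taking $\Omega=I$, we obtain

$$\mathbb P(\tau\in I,\ N=k)\le C\sigma^{-1}e^{-c|j|}\qquad\text{if }|I|\le4.\qquad[19]$$

*Intervals that admit an exchange.* Suppose that $|I|=r\in[1,\sigma]$ and that $I$ has an exchange with weights $(1,-2,2,-1)$ and four zones of length $r$. Condition on $\mathcal G$, on $E_3:=D_2+D_3$, and on $E_4:=D_1+D_4$. Then $D_3$ and $D_4$ are independent binomials with success probability $1/2$ and with $E_3$ and $E_4$ trials.

By *Lemma 1*, each line $D_3+2D_4=y$ contains at most one pair $(D_3,D_4)$ for which $\tau\in I$ and $N=k$. Put $\varsigma_s=1+\sqrt{E_s}/2$ for $s=3,4$. By Eq. **9**, any pair on that line has conditional probability at most

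$$\frac{C}{\varsigma_3\varsigma_4}\exp\Big(-\frac{|y-E_3/2-E_4|}{2\max(\varsigma_3,\varsigma_4)}\Big).$$

Summing over integers $y$ bounds the conditional probability of $\{\tau\in I,\ N=k\}$ by $CR$, where $R:=\{1+\min(E_3,E_4)\}^{-1/2}$.

Let $\Omega$ be the union of $I$ and the zones. The conditioning just used determines $Z$ and $K^*$, and the points in $\Omega$ determine $R$. Hence Eq. **18** gives

$$\begin{aligned}\mathbb P(\tau\in I,\ N=k)&\le C\,\mathbb E[R;\ k-Z\le K^*\le k]\\&\le C\sigma^{-1}e^{-c|j|}\,\mathbb E[R(Z+1)e^{Z/\sigma}].\end{aligned}$$

The variables $E_3$ and $E_4$ are binomial with mean $2r$, so $\mathbb ER^2\le1/r$. The variable $Z$ is binomial with mean $5r\le5\sigma$, so $\mathbb E[(Z+1)^2e^{2Z/\sigma}]\le Cr^2$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\tau\in I,\ N=k)\le C\sigma^{-1}e^{-c|j|}\sqrt r.\qquad[20]$$

*Covering a block.* Let $\Delta_l$ be the increase of $g_l\circ Q$ across $[w,w+\sigma]$. For each $l$, cut the block at a point where $g_l\circ Q$ passes the midpoint of its two end values. This produces at most $d+1$ open pieces. On each piece, every $g_l\circ Q$ varies by at most $\Delta_l/2$.

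Consider a piece $(v,v+\ell)$. For $r=\ell/4,\ell/8,\dots$, as long as $r\ge1$, take the two intervals

$$[v+r,\ v+2r]\qquad\text{and}\qquad[v+\ell-2r,\ v+\ell-r].$$

For each such interval $I$, let $J_2$ and $J_3$ be the open intervals of length $r$ adjacent to it. Both lie in the piece. Put $J_1=(w-r,w)$ and $J_4=(w+\sigma,w+\sigma+r)$. In the notation of *Definition 4*,

$$2(y_3-y_2)\le\Delta_l\le y_4-y_1.$$

So the weights $(1,-2,2,-1)$ give an exchange, and Eq. **20** applies. The rest of the closed piece is covered by at most two intervals of length at most 4, to which Eq. **19** applies.

The piece therefore contributes at most $C\sigma^{-1}e^{-c|j|}(1+\sqrt\ell)$. Over the pieces of one block,

$$\sum(1+\sqrt\ell)\le d+1+\sqrt{(d+1)\sigma}\le C\sqrt{d\sigma}.$$

Summing over $j$ proves part 1. ∎

**Part 2.** By the lower bound in *Theorem 2*, we may assume that $d\ge2$ and that $\sigma$ is large. Let $X_i=U_i$, and let $t_1<\dots<t_d$ be equally spaced from $u_0-\sigma$ to $u_0+\sigma$. Interpolate the counts $K(t_l)$ linearly. Let $T$ be the largest point of $[t_1,t_d]$ at which the interpolant is at least $k$, or $t_1$ if there is none. This is a monotone threshold of order $d$, with $g_l(x)=1(x>t_l)$.

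Put $m_l=K(t_l)-K(t_{l+1})$. The events $\mathcal B_l=\{K(t_l)\ge k>K(t_{l+1})\}$ are disjoint. On $\mathcal B_l$, given the $d$ counts, $K(T)-K(t_{l+1})$ is binomial with $m_l$ trials and integer mean $k-K(t_{l+1})$. That mean is a mode, so $K(T)=k$ with conditional probability at least $c/\sqrt{m_l}$.

For $m_l\le8\sigma$, the local limit theorem for $K(t_{l+1})$ gives $\mathbb P(\mathcal B_l\mid m_l)\ge cm_l/\sigma$. Since $m_l$ is binomial with mean $2\sigma/(d-1)\in[2,2\sigma]$,

$$\mathbb P\{K(T)=k\}\ge\frac c\sigma\sum_{l<d}\mathbb E[\sqrt{m_l};\ m_l\le8\sigma]\ge c\sqrt{d/\sigma}.\qquad∎$$

### E. Proof of Theorem 4

**Part 1.** Apply *Theorem 1* with $k=\mu_n$. By Eq. **3**, $p\to0$ and $\sigma^2\sim\mu_n$. ∎

**Part 2.** Let $F_0$ be uniform on $(0,1)$ and put $n_0=2$. Suppose that a bounded, nonnegative, nonatomic law $F_{j-1}$ has been built. Consider the three-part law with $k=n^\gamma$ and $r=(1+1/j)L$. Its mass away from zero is $\eta_j=(k+r)/n$. By Eq. **17**, we can choose $n=n_j>n_{j-1}$ so large that

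$$\mathbb E(\widetilde N-k)^2\le(1+2/j)\sqrt{k\log k},\qquad\eta_j\le2^{-j}n_{j-1}^{-3},\qquad n^2(e^{-k}+2^{-n})\le1.$$

Let $F_j$ be the law of $R_jX+X'$, where $X$ has this three-part law, $X'$ is independent with law $F_{j-1}$, and $R_j$ is a positive constant. The $X$-sample is constant with probability at most $e^{-k}+2^{-n}$. Otherwise, the count under $F_j$ tends almost surely to $\widetilde N$ as $R_j\to\infty$. Choose $R_j$ so large that $F_j$ has mean at least $j$ and

$$\mathbb E_{F_j}(N_{n_j}^+-k)^2\le(1+2/j)\sqrt{k\log k}+2.\qquad[21]$$

As measures, $F_j\ge(1-\eta_j)F_{j-1}$. Hence $F_j$ converges in total variation to a nonatomic nonnegative law $F$, whose distance from $F_j$ is at most $\sum_{i>j}\eta_i\le n_j^{-3}$. Also $F\ge F_j/2$ for every $j$, so $F$ has infinite mean.

Replacing $F_j$ by $F$ changes the left side of Eq. **21** by at most $n_j^2\cdot n_j\cdot n_j^{-3}=1$. Thus, under $F$ and along $(n_j)$, we have $\mu_n\sim n^\gamma$ and $\operatorname{Var}N_n^+\le(1+o(1))\sqrt{\mu_n\log\mu_n}$. In particular $F\in\mathcal H$, and part 1 gives the reverse inequality. ∎

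**Part 3.** We may assume $\delta<1$. If the claim fails, there is $\mu_*$ such that $\operatorname{Var}N_n^+<\mu_n^{2-\delta}$ whenever $\mu_n\ge\mu_*$. Enlarge $\mu_*$ so that $5\mu_*^{-\delta/4}\le1/4$.

Suppose that $\mu:=\mu_n\ge\mu_*$, and put $\eta=\mu^{-\delta/4}$. Choose $x$ with $n\{1-F(x)\}=(1-2\eta)\mu$. Let $Y_m$ count the observations above $x$ among the first $m$, and let $M_m$ be the mean of the first $m$. If $M_n>x$, then $N_n^+\le Y_n$. Chebyshev's inequality gives

$$\mathbb P(M_n>x)\le\mathbb P\{N_n^+\le(1-\eta)\mu\}+\mathbb P\{Y_n\ge(1-\eta)\mu\}\le\frac{\mu^{2-\delta}+\mu}{\eta^2\mu^2}\le2\eta^2.$$

If $M_{2n}>x$, then one of the two half-samples has mean above $x$. So $\mathbb P(M_{2n}>x)\le4\eta^2$. Otherwise $N_{2n}^+\ge Y_{2n}$. Since $\mathbb EY_{2n}^2\le9\mu^2$, the Cauchy–Schwarz inequality gives

$$\mu_{2n}\ge2(1-2\eta)\mu-6\eta\mu=2\mu_n(1-5\mu_n^{-\delta/4}).\qquad[22]$$

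Start from any $n$ with $\mu_n\ge\mu_*$. Iterating Eq. **22** first gives $\mu_{2^jn}\ge(3/2)^j\mu_*$. The product of the factors $1-5\mu_{2^jn}^{-\delta/4}$ is therefore positive. A second use of Eq. **22** shows that $\mu_{2^jn}/(2^jn)$ is bounded away from zero. This contradicts Eq. **3**. ∎

**Part 4.** For the stable law, $1-F(t)\le Ct^{-\alpha}$, and $X_3+\dots+X_n$ has the law of $(n-2)^{1/\alpha}S$. Since $nM\ge X_3+\dots+X_n$,

$$\mathbb E\{N(N-1)\}\le n^2\,\mathbb P(X_1>M,\ X_2>M)\le C\frac{n^{2+2\alpha}}{(n-2)^2}\,\mathbb ES^{-2\alpha}=O(n^{2\alpha}).$$

Thus $N/n^\alpha$ has bounded second moments, and its mean converges to the mean of the limit in Eq. **4**. That limit is nondegenerate, so Fatou's lemma bounds $\operatorname{Var}(N/n^\alpha)$ away from zero. ∎
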